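# Community Recovery from Coarse Measurements: A Corrected Error Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Ghoroghchian, Dasarathy and Draper (2021), which bounds the probability of failing to recover the communities of a coarsely measured stochastic block model. As printed, the theorem is false. It lacks a factor of the number $m$ of coarse nodes, and it overlooks an obstruction to identifiability. We give a short, self-contained proof of the bound with these two corrections. The corrected bound keeps the Chernoff–Hellinger exponent and holds for every $m$. For a class of priors that includes the uniform one, it implies the printed inequality itself, for large $m$, throughout the regime in which those authors apply it.

## 1 Introduction

Community detection asks for the hidden groups of a network, given its edges. Sometimes single edges cannot be observed, and an instrument reports only how many edges join two bundles of nodes. Ghoroghchian, Dasarathy and Draper (2021), henceforth GDD, model this by coarsening a stochastic block model (SBM). Each bundle, called a *c-node*, may meet several communities, and the task is to find which ones.

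Theorem 1 of GDD bounds the failure probability of the maximum a posteriori (MAP) estimator. Their argument binarizes the edge counts, views the result as a general SBM, and quotes estimates from Abbe (2018). We look for a direct proof. **No proof of the theorem in its printed generality is possible, because it has counterexamples.** We therefore prove a corrected theorem and deduce the printed one under explicit conditions.

**Contributions:**

- We prove a finite-sample error bound by a union bound over labellings (Theorem 1). The tools are the inequalities of Markov and Hölder, and no earlier result on block models is used.
- We deduce the printed inequality under explicit conditions (Corollary 1). We also obtain exact recovery under a weaker condition on the measurements than that of GDD (Corollary 2).
- We show that both corrections are needed (Proposition 1).

**Related Work:** Abbe and Sandon (2015) introduced the Chernoff–Hellinger (CH) divergence and showed that it governs exact recovery in the general SBM. They split the graph, recover most labels from one part, and refine them with the other. Yun and Proutiere (2016) and Liu et al. (2026) also refine an initial estimate. These works give efficient algorithms, which we do not.

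Union bounds for maximum likelihood in symmetric models appear in Abbe et al. (2016) and Jog and Loh (2015). Our Lemma 2 and Stage one follow that standard pattern. The closest work is Dreveton et al. (2023), who treat general weighted models asymptotically by bounding the probability that a competing labelling beats the true one. Cerqueira and Leonardi (2023) and Arts (2026) study profile likelihoods, proving weak consistency first and strong consistency afterwards.

Our simplification is in Stage two. We compare a competitor with its own one-node corrections and multiply the resulting inequalities, giving each wrong node its own Chernoff parameter. The sum over competitors then factorizes. This needs no initial estimate, graph splitting, Poisson approximation or asymptotic expansion. One-node likelihood comparisons are classical, but we have not seen them multiplied in this way.

The use of pure nodes for identifiability is standard (Kaufmann et al., 2015; Mao et al., 2017). Our first counterexample is the familiar obstruction of isolated nodes; see Abbe et al. (2016) and Mossel et al. (2016) for the sharp converse. The second rests on the star–triangle exception of Whitney (1932).

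## 2 Model

The fine graph has $n$ nodes in $K\ge2$ communities. Its edges are independent, with probability $p=\alpha f(n)$ inside a community and $q=\beta f(n)$ between communities. The $m$ c-nodes are disjoint sets of $r$ fine nodes. Each c-node takes equally many fine nodes from each of at most $\nu$ communities. These are the homogeneous, balanced and Community Overlap (CO)-$\nu$ constraints of GDD.

The *profile* of a c-node is the set of communities it meets. Let $\Upsilon$ be the family of nonempty subsets of $[K]$ of size at most $\nu$, and let $L=|\Upsilon|$. Profiles of size one are *pure*. The *overlap* of two profiles is
$$\lambda_{ab}=\frac{|a\cap b|}{|a|\,|b|}. \tag{1}$$

As in GDD, the profiles $x_1,\dots,x_m$ are independent with prior $s$. The labelling $x$ encodes their profile matrix $\Phi$, whose $i$-th row is $(r/|x_i|)\mathbf 1_{x_i}$.

We observe the edge counts $\tilde W_{ij}$, $i\le j$, which are independent given $x$. For $i<j$, the count $\tilde W_{ij}$ has the *weight law* $P_{x_ix_j}$. Here $P_{ab}$ is the law of a sum of $r^2$ independent Bernoulli variables, of which $r^2\lambda_{ab}$ have mean $p$ and the rest have mean $q$. Its mean is $\rho(\beta+(\alpha-\beta)\lambda_{ab})$, where
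$$\rho=r^2f(n).$$
The law of $\tilde W_{ii}$ depends on $x$ only through $|x_i|$.

A *relabelling* applies one permutation of $[K]$ to all profiles. An estimator *fails* if its output is not a relabelling of $x$. The MAP estimator returns the most probable class of relabellings, so it minimizes the failure probability.

Throughout, $\alpha,\beta>0$ and $f(n)\le f_0$, where $\max(\alpha,\beta)f_0<1$. We take $\alpha\ne\beta$, since otherwise the printed bound is trivial. **Constants depend only on $K,\nu,s,\alpha,\beta,f_0$.** In particular, they do not depend on $m,n,r,f(n)$ or the threshold $\tilde\tau$ below.

## 3 Recovery under the CO-$\nu$ Constraint

### 3.1 Main Results

For $\tilde\tau\in[0,1]$, let $U_{ab}$ be the probability under $P_{ab}$ of a weight at least $r^2(\tilde\tau p+(1-\tilde\tau)q)$. The scaled CH divergence is
$$D_{ab}=\max_{0\le t\le1}\sum_{k\in\Upsilon}s_k\big[(1-t)U_{ak}+tU_{bk}-U_{ak}^{1-t}U_{bk}^{t}\big]. \tag{2}$$
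Theorem 1 of GDD asserts that
$$\mathbb P(\text{MAP failure})\le\sum_{\{a,b\}}e^{-mD_{ab}}, \tag{3}$$
where the sum runs over unordered pairs of distinct profiles.

We work with the analogue of (2) for the weights before binarization:
$$H_t(a,b;k)=\sum_wP_{ak}(w)^{1-t}P_{bk}(w)^t,\qquad J_{ab}=1-\min_{0\le t\le1}\sum_ks_kH_t(a,b;k). \tag{4}$$
Let $t(a,b)$ attain the minimum. Write $D_*$ and $J_*$ for the minima of $D_{ab}$ and $J_{ab}$ over $a\ne b$.

The data depend on the profiles only through their overlaps. The next definition measures how robustly the overlaps determine the profiles.

**Definition 1.** A set $S\subseteq\Upsilon$ is *rigid* if every map $\pi:S\to\Upsilon$ with $\lambda_{\pi(a)\pi(b)}=\lambda_{ab}$ for all $a,b\in S$, including $a=b$, is induced by a permutation of $[K]$. Let $\gamma$ be the minimum of $s(\Upsilon\setminus S)$ over non-rigid sets $S$, with $\gamma=1$ if there are none.

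**Theorem 1.** *Let $\theta=\min(J_*,\gamma)$. Then $\theta\ge\min(D_*,\gamma)$, and there is a constant $C$ such that, for all $m$,*
$$\mathbb P(\text{MAP failure})\le Cm\,e^{-m(\theta+\theta^2/2)}. \tag{5}$$

The term $\theta^2/2$ can absorb the factor $Cm$, and this gives back (3). Let $s_0$ be the smallest prior mass of a pure profile.

**Corollary 1.** *Suppose $D_*\le\gamma$. This is automatic if $\nu=1$, or if $s_a$ is a nonincreasing function of $|a|$, as for the uniform prior.*

1. *Inequality (3) holds for all $m$ after its right side is multiplied by $Cm$.*
2. *If $s_0>0$, there is a constant $C'$ such that (3) holds exactly as printed whenever $m\ge C'$ and $r^2f(n)\ge C'\sqrt{\log m/m}$.*

**Corollary 2.** *If $s_0>0$, $m\to\infty$ and $mr^2f(n)/\log m\to\infty$, then the MAP failure probability tends to zero.*

Corollary 1 of GDD assumes that $r^2f(n)$ exceeds a certain positive constant, and its proof uses $s_0>0$. For large $m$, that regime meets the conditions on $r^2f(n)$ in both corollaries above.

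**Proposition 1.** *Inequality (3) can fail in two ways.*

1. *For every $\eta>0$, there are models with $K=2$, $\nu=1$, uniform prior and $m\to\infty$ in which the right side of (3) is at most $m^{-1+\eta}$, while every estimator fails with probability at least $1/2-o(1)$.*
2. *For $K=4$ and $\nu=2$, there are fixed $p,q,r$ and a fixed prior of full support for which the failure probability of every estimator exceeds the right side of (3) by a factor exponential in $m$.*

So the factor $m$ in (5) cannot be replaced by a smaller power of $m$, and $\gamma$ cannot be dropped.

### 3.2 Proof Techniques

This section contains the complete proof of Theorem 1. Put $\psi(u)=u+u^2/2$, so that $1-u<e^{-\psi(u)}$ for $0<u\le1$. We begin with estimates for a single weight.

**Lemma 1.** *There are constants $c_1,C_1>0$ such that the following hold.*

*(a) $J_{ab}\ge D_{ab}$.*

*(b) Weight laws $P,P'$ with means $\mu,\mu'$ satisfy $\sum_w\sqrt{P(w)P'(w)}\le e^{-(\sqrt\mu-\sqrt{\mu'})^2/2}$. This is at most $e^{-c_1\rho}$ if their overlaps differ.*

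*(c) Always $H_t(a,b;k)\ge e^{-C_1\rho}$. There is also a function $g\ge1$ such that all weight laws $P,P'$ satisfy $P(w)/P'(w)\le g(w)$ and $\sum_wP(w)g(w)^2\le e^{C_1\rho}$.*

*Proof.* (a) Apply Hölder's inequality on each side of the threshold:
$$H_t(a,b;k)\le U_{ak}^{1-t}U_{bk}^t+(1-U_{ak})^{1-t}(1-U_{bk})^t.$$
By the weighted AM–GM inequality, the last term is at most $1-(1-t)U_{ak}-tU_{bk}$. Average over $k$ and optimize over $t$.

(b) A sum of independent Bernoulli variables with total mean $\mu$ satisfies
$$\sum_wP(w)z^w\le e^{\mu(z-1)}\qquad(z>0). \tag{6}$$
Apply Cauchy–Schwarz to $\sum_w\sqrt{P(w)z^w}\sqrt{P'(w)z^{-w}}$ with $z=\sqrt{\mu'/\mu}$. The second claim follows because there are finitely many overlaps and $\alpha\neq\beta$.

(c) Since $f(n)\le f_0$, we have $(1-\max(p,q))^{r^2}\ge e^{-C_0\rho}$ for a constant $C_0$. The term $w=0$ then gives $H_t\ge e^{-C_0\rho}$.

Let $R=\max(\alpha/\beta,\beta/\alpha)$ and $g(w)=R^we^{C_0\rho}$. Consider an outcome of the $r^2$ Bernoulli variables with $w$ ones. Its probabilities under any two choices of their means from $\{p,q\}$ have ratio at most $g(w)$. Summing over such outcomes gives $P(w)\le g(w)P'(w)$. The last claim follows from (6) with $z=R^2$. ∎

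Next we show that a labelling far from $x$ changes many overlaps. For $y\in\Upsilon^m$, let $d(x,y)$ be the least Hamming distance from $x$ to a relabelling of $y$. Let $N(x,y)$ count the pairs $i<j$ with $\lambda_{x_ix_j}\ne\lambda_{y_iy_j}$.

**Lemma 2.** *There are constants $c_2,m_0>0$ such that, for $m\ge m_0$, with probability at least $1-2^Le^{-m\psi(\theta)}$,*
$$N(x,y)\ge c_2\,m\,d(x,y)\quad\text{for all }y\in\Upsilon^m. \tag{7}$$

*Proof.* We may assume $\theta>0$. For a fixed $T\subseteq\Upsilon$ of mass $\sigma>0$, let $n_T$ count the c-nodes with profile in $T$. For $0<\varepsilon<1$, Markov's inequality applied to $\varepsilon^{n_T}$ gives
$$\mathbb P(n_T\le L\varepsilon m)\le\big[\varepsilon^{-L\varepsilon}(1-\sigma+\varepsilon\sigma)\big]^m.$$
The bracket tends to $1-\sigma$ as $\varepsilon\to0$. Fix a constant $\varepsilon$ that makes it at most $e^{-\psi(\sigma)}$ for each of the finitely many sets $T$.

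Let $S$ be the set of profiles occurring at least $\varepsilon m$ times in $x$. A union bound over the possible complements of $S$ shows that $s(\Upsilon\setminus S)<\theta$ with the stated probability. Assume this. Then $S$ is rigid. Moreover, for all $a\ne b$, some $k\in S$ has $\lambda_{ak}\ne\lambda_{bk}$. Otherwise $H_t(a,b;k)=1$ on $S$, which would give $J_{ab}\le s(\Upsilon\setminus S)<\theta$.

Now fix $y$. For $a\in S$, let $\pi(a)$ be a most frequent value of $y_i$ among the c-nodes with $x_i=a$. Put
$$V_a=\{i:x_i=a,\ y_i=\pi(a)\}.$$
Then $|V_a|\ge h:=\varepsilon m/L$, and $h\ge2$ for $m\ge m_0:=2L/\varepsilon$.

If $\pi$ changes the overlap of some $a,b\in S$, possibly equal, the pairs between $V_a$ and $V_b$ give $N(x,y)\ge h(h-1)/2\ge h^2/4$.

Otherwise, by rigidity, we can relabel $y$ so that $\pi$ is the identity. For each $i$ with $y_i\ne x_i$, choose $k\in S$ with $\lambda_{x_ik}\ne\lambda_{y_ik}$. All pairs $\{i,j\}$ with $j\in V_k$ count towards $N(x,y)$. None is counted twice, since each has exactly one wrong end. Hence $N(x,y)\ge h\,d(x,y)$.

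Since $d(x,y)\le m$, both cases give (7) with $c_2=(\varepsilon/(2L))^2$. ∎

Lemma 1(a) gives the first assertion of Theorem 1. For (5), we may assume $m\ge m_0$ by enlarging $C$. Since MAP is optimal, it suffices to analyse an estimator that maximizes
$$\Lambda(y)=\prod_{i<j}P_{y_iy_j}(\tilde W_{ij}),\qquad y\in\Upsilon^m.$$
Condition on a labelling $x$ satisfying (7), and set $A=(2+\log L)/(c_1c_2)$. The function $\Lambda$ is invariant under relabelling. So if the estimator fails, some maximizer $y$ differs from $x$ in exactly $d(x,y)\ge1$ places. We call such a labelling *distant* if $\rho\,d(x,y)>A$, and *nearby* otherwise.

#### 3.2.1 Stage one: Distant labellings

For a distant $y$, Markov's inequality, Lemma 1(b) and (7) give
$$\mathbb P\big(\Lambda(y)\ge\Lambda(x)\mid x\big)\le\mathbb E\Big[\sqrt{\Lambda(y)/\Lambda(x)}\ \Big|\ x\Big]\le e^{-c_1\rho N(x,y)}\le e^{-c_1c_2Am}.$$
There are $L^m$ labellings, so
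$$\mathbb P(\text{some distant }y\text{ is a maximizer}\mid x)\le e^{-2m}. \tag{8}$$

#### 3.2.2 Stage two: Nearby labellings

Fix a nearby $y$ and let $I=\{i:y_i\ne x_i\}$, so that $\rho|I|\le A$. For $i\in I$, let $y^{(i)}$ be $y$ with its $i$-th entry corrected to $x_i$, and let $t_i=t(x_i,y_i)$. If $y$ is a maximizer, then
$$1\le F:=\prod_{i\in I}\left(\frac{\Lambda(y)}{\Lambda(y^{(i)})}\right)^{t_i}=\prod_{i\in I}\prod_{j\ne i}\left(\frac{P_{y_iy_j}(\tilde W_{ij})}{P_{x_iy_j}(\tilde W_{ij})}\right)^{t_i}.$$

The conditional expectation of $F$ factorizes over pairs of c-nodes. A pair with $i\in I$ and $j\notin I$ contributes exactly $H_{t_i}(x_i,y_i;x_j)$. A pair inside $I$ has a factor at most $g(\tilde W_{ij})^2$, so it contributes at most $e^{C_1\rho}$. Define
$$Z_i(b)=\prod_{j\ne i}H_{t(x_i,b)}(x_i,b;x_j),\qquad Z=\sum_i\sum_{b\ne x_i}Z_i(b).$$
To complete the products $Z_i(y_i)$, we insert fewer than $|I|^2$ factors $H$, each at least $e^{-C_1\rho}$. With the constant $M=e^{2C_1A}$, this gives
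$$\mathbb P(y\text{ is a maximizer}\mid x)\le\mathbb E[F\mid x]\le e^{2C_1\rho|I|^2}\prod_{i\in I}Z_i(y_i)\le\prod_{i\in I}MZ_i(y_i).$$
The sum of the last expression over all $y\ne x$ is
$$\prod_{i=1}^m\Big(1+M\sum_{b\ne x_i}Z_i(b)\Big)-1\le e^{MZ}-1.$$
Since $\min(1,e^z-1)\le2z$ for $z\ge0$, we obtain
$$\mathbb P(\text{some nearby }y\text{ is a maximizer}\mid x)\le2MZ. \tag{9}$$

It remains to average over $x$. The profiles are independent, so (4) gives
$$\mathbb EZ=m\sum_as_a\sum_{b\ne a}(1-J_{ab})^{m-1}\le mL\,e^{-(m-1)\psi(\theta)}.$$
Combining Lemma 2, (8) and (9),
$$\mathbb P(\text{MAP failure})\le2^Le^{-m\psi(\theta)}+e^{-2m}+2MLm\,e^{-(m-1)\psi(\theta)}.$$
As $\psi(\theta)\le3/2$, this proves Theorem 1. ∎

**Remark 1.** One may instead define MAP as the most probable single labelling. This costs at most a factor $K!+1$, which $C$ absorbs. Indeed, when the two rules choose different classes, the class of the most probable labelling has at least $1/K!$ times the posterior mass of the best class. The optimal rule then has conditional error at least $1/(K!+1)$.

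**Remark 2.** The same proof covers the general SBM with positive prior $s$ and edge probabilities $Q_{ab}\log m/m$, where $Q$ has positive entries and distinct rows. Take $r=1$ and $\rho=\log m/m$, replace $\lambda$ by $Q$, and let the relabellings be the automorphisms of $Q$. In Lemma 1, use $R=\max Q/\min Q$. A map of all the labels that preserves $Q$ is injective, so the full label set is rigid and $\gamma\ge\min_as_a$. The failure probability is therefore $O(m^{1-D_+})$, where $D_+$ is the least CH divergence. This gives the achievability result of Abbe and Sandon (2015) for $D_+>1$.

### 3.3 Recovery under the special CO-1 Constraint

GDD treat $\nu=1$ with uniform prior separately, using Jog and Loh (2015). Theorem 1 covers this case directly. Here an overlap-preserving map is an injection of pure profiles, so every set is rigid and $\gamma=1$. Taking $t=1/2$ in (4) and applying Lemma 1(b) gives
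$$J_*\ge\frac2K\Big(1-e^{-\rho(\sqrt\alpha-\sqrt\beta)^2/2}\Big).$$
By (5), the failure probability tends to zero whenever
$$\liminf_{m\to\infty}\frac{mr^2f(n)(\sqrt\alpha-\sqrt\beta)^2}{K\log m}>1.$$
This is the condition for growing $m$ in Theorem 2 of GDD, with the same constant.

## 4 Counterexamples

We now prove the two parts of Proposition 1.

**Isolated c-nodes.** Take $K=2$, $\nu=1$, the uniform prior, any fixed $r$, and $\rho=\log m/m$. Let $\alpha>\beta$ with $\alpha+\beta<2$. For $r=1$ and $n=m$, this is the ordinary two-community SBM.

For large $m$, the threshold defining $U$ lies in $(0,1)$. Hence $U_{11}\sim\alpha\rho$ and $U_{12}\sim\beta\rho$. By symmetry and concavity, the maximum in (2) is at $t=1/2$. The right side of (3) is thus
$$m^{-(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}.$$
This is eventually at most $m^{-1+\eta}$ if $\alpha$ is close enough to $2$.

With probability $1-o(1)$, the two class sizes differ by at most $m^{2/3}$. Given such an $x$, each c-node has weight zero to all the others with probability $m^{-(\alpha+\beta)/2+o(1)}$. So the expected number of isolated c-nodes diverges. Two isolation events share only one weight, so their joint probability is $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, an isolated c-node exists with probability $1-o(1)$.

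Let $\mathcal E$ be the set of pairs $(x,\tilde W)$ that have an isolated c-node and whose class sizes, after the first isolated c-node is removed, differ by at most $2m^{2/3}$. Then $\mathbb P(\mathcal E)\to1$. Flipping the label of that c-node is an involution of $\mathcal E$. It preserves $\tilde W$ and changes the probability of the pair by a factor $e^{O(\rho m^{2/3})}=1+o(1)$. The two labellings are not relabellings of each other, so any estimator fails on at least one of them. Its failure probability is therefore at least $1/2-o(1)$. ∎

**Stars and triangles.** Take $K=4$ and $\nu=2$. Fix $0<q<p<1$, any even $r$ and any $\tilde\tau$. For $0<\delta\le1/2$, give each pure profile mass $\delta/4$ and each two-element profile mass $(1-\delta)/6$.

The indicator vectors of the two-element profiles span $\mathbb R^4$. So any $a\ne b$ have different overlaps with some two-element profile $k$. The threshold lies in $(0,r^2)$, so $U$ is strictly increasing in the overlap. Taking $t=1/2$ in (2) gives
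$$D_{ab}\ge\tfrac1{24}\big(\sqrt{U_{ak}}-\sqrt{U_{bk}}\big)^2\ge\kappa,$$
where $\kappa>0$ does not depend on $\delta$ or $m$. The right side of (3) is at most $45e^{-\kappa m}$.

With probability $(1-\delta)^m/216$, every profile has two elements and the first three form the star $\{1,2\},\{1,3\},\{1,4\}$. For such an $x$, replace every profile by its complement in $[4]$. This preserves the prior probability and all sizes and overlaps, and hence the law of $\tilde W$. It turns the star into the triangle $\{3,4\},\{2,4\},\{2,3\}$, which no relabelling does.

For any estimator, the conditional failure probabilities at $x$ and at its complement therefore sum to at least one. Consequently
$$\mathbb P(\text{failure})\ge(1-\delta)^m/216.$$
Choosing $\delta$ with $1-\delta>e^{-\kappa}$ completes the proof. ∎

With $\delta=0$, the same example shows that the assumption $s_0>0$ cannot simply be deleted from Corollary 2.

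## 5 Conclusion and Future Work

The error bound of GDD becomes true after two necessary corrections, and the corrected bound has an elementary proof. The printed inequality holds for large $m$ when $D_*\le\gamma$, $s_0>0$ and $r^2f(n)\ge C'\sqrt{\log m/m}$. It can fail when $r^2f(n)=\log m/m$.

Between these scales we prove it only up to the factor $Cm$, and we have not located the transition. Our constants are not optimized, and they require $p$ and $q$ to stay away from $1$. It would also be useful to know whether an efficient estimator attains (5).

# Supplementary Materials

## A Remaining Proofs

### A.1 Bounds on the exponent

**Lemma 3.**

*(a) $\theta\ge\frac12s_0\min(1,c_1\rho)$.*

*(b) If $\nu=1$, or if $s_a$ is a nonincreasing function of $|a|$, then $D_*\le\gamma$.*

*Proof.* (a) A profile is determined by its overlaps with the pure profiles. So any $a\ne b$ have different overlaps with some pure profile. Lemma 1(b), with $t=1/2$ in (4), gives
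$$J_*\ge s_0(1-e^{-c_1\rho})\ge\tfrac12s_0\min(1,c_1\rho).$$

Suppose $S$ contains all pure profiles and $\pi:S\to\Upsilon$ preserves overlaps. Since $\lambda_{aa}=1/|a|$ and distinct pure profiles have overlap zero, $\pi$ permutes the pure profiles. The overlaps with these profiles force $\pi$ to act by the same permutation on all of $S$. Thus every non-rigid set omits a pure profile, and $\gamma\ge s_0$.

(b) For $\nu=1$ we have $\gamma=1\ge D_*$, as in Section 3.3. In the other case, the mass $\sigma=s(\{a:u\in a\})$ is the same for all communities $u$. We show that $D_*\le\sigma\le\gamma$.

In (2) for the pair $\{1\},\{2\}$, only profiles containing exactly one of $1$ and $2$ contribute. Pair these profiles by exchanging $1$ and $2$. Paired profiles have equal mass, and their two brackets sum to an expression of the form
$$U+U'-U^{1-t}(U')^{t}-U^{t}(U')^{1-t}\le|U-U'|\le1.$$
Hence $D_*\le\sigma$.

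Now let $\pi$ witness that $S$ is not rigid. It preserves sizes and intersection sizes, which are the inner products of the indicator vectors. So some orthogonal matrix $O$ satisfies $O\mathbf 1_a=\mathbf 1_{\pi(a)}$ for all $a\in S$. As $O$ is not a permutation matrix, it has an entry $O_{vu}\notin\{0,1\}$.

If $O_{vu}=-1$, the rest of row $v$ vanishes. Then $(O\mathbf 1_a)_v=-1$ whenever $u\in a$, so no profile containing $u$ lies in $S$.

Otherwise, for each profile $a\ni u$,
$$(O\mathbf 1_a)_v-(O\mathbf 1_{a\setminus\{u\}})_v=O_{vu}\notin\{0,1,-1\}.$$
So at least one of $a$ and $a\setminus\{u\}$ is nonempty and outside $S$, and its mass is at least $s_a$. These pairs of sets are disjoint as $a$ varies.

In both cases $s(\Upsilon\setminus S)\ge\sigma$, so $\gamma\ge\sigma$. ∎

### A.2 Proof of Corollary 1

Lemma 3(b) gives the stated cases of $D_*\le\gamma$. Under this condition $\theta\ge D_*$, so $e^{-m\theta}$ is at most the right side of (3). The first part now follows from (5).

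For the second part, Lemma 3(a) gives
$$\frac{m\theta^2}{2}\ge\frac{s_0^2}{8}\min\big(m,\ (c_1C')^2\log m\big)\ge\log(Cm)$$
for all $m\ge C'$, once $C'$ is large enough. The right side of (5) is then at most $e^{-m\theta}$. ∎

### A.3 Proof of Corollary 2

By Lemma 3(a), $m\theta/\log m\to\infty$. Hence the right side of (5) tends to zero. ∎
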